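# Long time accuracy of the semigeostrophic shallow water equations and of their entropic approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We justify the semigeostrophic approximation of the rotating shallow water equations for periodic flows with order one variations of depth. The Rossby and Burger numbers equal $\varepsilon$, and the initial depth is any smooth positive function. For every $\delta>0$, we show that shallow water solutions with sufficiently well balanced initial velocity stay smooth for $t\le\varepsilon^{-1+\delta}$. During this time the depth changes at rate $\varepsilon$. Every weak solution of the optimal transport formulation of the semigeostrophic equations predicts it with an error of order $\varepsilon^2t$, whose leading coefficient we compute. We then study the entropic approximations with regularisation parameter $\nu\varepsilon$. For any fixed $\nu$, the flow debiased by the Sinkhorn divergence has the same order of accuracy as the semigeostrophic model itself. Without debiasing, the flow evolves as though the layer were deeper by $\nu$, and its error is of the same order as the change it should predict. We also derive the frontal geostrophic equation from weak semigeostrophic solutions on times of order $1/\varepsilon$.

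## 1 Introduction

The semigeostrophic (SG) equations of Hoskins (1975) model rotating flows at scales larger than the deformation radius. Their shallow water version (SWSG) allows depth variations comparable to the mean depth. It has global weak solutions, built from optimal transport (OT) by Cullen and Gangbo (2001). Benamou et al. (2025) write its energy as a Moreau–Yosida envelope in Wasserstein space. They compute with an entropic regularisation of this envelope, with or without debiasing, and leave the convergence analysis open. Such computations are meant to tell us about the shallow water (SW) equations at small Rossby number. This presupposes that SWSG solutions approximate SW solutions, and that the regularisation does not spoil the approximation.

The difficulty is the time scale. When the Rossby and Burger numbers equal $\varepsilon$, the fluid moves at unit speed along the level lines of the depth, while the depth changes only at rate $\varepsilon$. An error bound with a factor $e^{Ct}$ is therefore of little use. The accuracy of balanced models in this regime has been studied formally and numerically (Cushman-Roisin, 1986; Cullen, 2000; Oliver, 2006; Dritschel et al., 2017), and rigorously for particles in a prescribed height field (Cotter and Reich, 2006). The singular limit theorems of Embid and Majda (1996) and Duchêne et al. (2026) concern times of order one. Cheng and Tadmor (2008) obtain a logarithmic lifespan when rotation dominates pressure. For incompressible SG flow, Brenier and Cullen (2009) justify the vertical slice model, Feldman and Tudorascu (2017) prove weak–strong uniqueness, and Loeper (2006) and Armegioiu (2026) treat the small amplitude limit. Carlier and Malamut (2024) show that entropic solutions converge along subsequences. The gain from debiasing is known for static transport costs (Chizat et al., 2020).

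Here we compare all four flows, starting from an arbitrary smooth positive depth $h_0$ on the torus. Vortices and hyperbolic stagnation points are allowed. Let $h$ be the SW depth, and let the entropic parameter be $\nu\varepsilon$, so that the entropic blur is comparable to the deformation radius. Our main result, Theorem 8, shows that balanced SW solutions remain smooth for $t\le\varepsilon^{-1+\delta}$. For $t\gg1$ in this range and generic $h_0$, it gives the following sizes in $H^1$.

| Quantity | Size |
|---|---|
| change of depth $h-h_0$ | exactly of order $\varepsilon t$ |
| error of any weak SWSG solution | exactly of order $\varepsilon^2t$ |
| error of the debiased entropic flow | $O(\varepsilon^2t)$ |
| error of the plain entropic flow | exactly of order $\nu\varepsilon t$ |

The starting point is that the SWSG energy is the Moreau–Yosida envelope of a *conserved* quantity, namely $\frac12\int\sigma^2$, where $\sigma$ is the geostrophic density. The gap between the two, divided by $\varepsilon$, is conserved and behaves like a squared $H^1$ norm. After modulation around any slowly varying flow it grows only at rate $\varepsilon$. This is a time dependent form of the energy–Casimir method of Arnold (1966).

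For the SW equations the corresponding form is indefinite because of gravity waves, a familiar obstruction (see Ripa, 1983). We separate off the waves in the spirit of Warn et al. (1995) and Cheverry et al. (2012). We then control their high frequencies by a wave action estimate, and conclude with a logarithmic inequality as in Beale et al. (1984).

Sections 2, 3 and 4 establish stability for the SWSG equations, the entropic flows and the SW equations respectively. Section 5 combines these results.

## 2 The SWSG equations at small Rossby number

### 2.1 Equations and notation

We work on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, with $v^\perp=(-v_2,v_1)$ and $D_t=\partial_t+u\cdot\nabla$. The SW equations are
$$\varepsilon D_tu+u^\perp+\nabla h=0,\qquad \partial_th+\operatorname{div}(hu)=0. \tag{2.1}$$
The SWSG equations are
$$\varepsilon D_t\nabla^\perp h+u^\perp+\nabla h=0,\qquad \partial_th+\operatorname{div}(hu)=0. \tag{2.2}$$
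In the slow time $s=\varepsilon t$, both formally reduce to the frontal geostrophic equation of Cushman-Roisin (1986),
$$\partial_sH=\mathcal F(H):=\nabla^\perp H\cdot\nabla\Pi(H),\qquad \Pi(H)=H\Delta H+\tfrac12|\nabla H|^2 . \tag{2.3}$$

Fix $s_*>0$. A family of functions on $[0,T_\varepsilon]\times\mathbb T^2$, with $T_\varepsilon\le s_*/\varepsilon$, is called *slow* if it is bounded uniformly in $\varepsilon$, together with each of its derivatives in $(s,x)$. It is *positive* if it also has a uniform positive lower bound. For smooth functions, $O(\varepsilon^n)$ is meant in every $C^m(\mathbb T^2)$, uniformly in time.

We write $\|\cdot\|$ for the $L^2$ norm and always take $\varepsilon$ small. Constants may depend on the slow family under consideration, but never on $\varepsilon$. The notation $A\prec B$ means $A\le C\varepsilon^{-j}B$ for an absolute exponent $j$. In particular, $j$ is independent of the exponents $N$ and $\mu$ used below.

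### 2.2 Optimal transport formulation

The SWSG energy of a density $\sigma$ is
$$\mathcal E(\sigma)=\min_h\Big\{\frac1{2\varepsilon}W_2^2(h,\sigma)+\frac12\int h^2\Big\},$$
where $h\ge0$ has the same mass as $\sigma$. To a periodic function $h$ we associate
$$Y(x)=x+\varepsilon\nabla h(x),\qquad \psi(y)=\min_{x\in\mathbb R^2}\Big\{h(x)+\frac{|x-y|^2}{2\varepsilon}\Big\}.$$
Equation (2.2) says that $D_tY=\nabla^\perp h$. Hence $\sigma=Y_\#h$ satisfies
$$\partial_t\sigma+\operatorname{div}(\sigma\nabla^\perp\psi)=0. \tag{2.4}$$
A *weak solution* is a weakly continuous distributional solution of (2.4), bounded between two positive constants, where $\psi$ is associated with the minimiser $h$ for $\mathcal E(\sigma)$. We collect the periodic versions of some known facts (compare Cullen and Gangbo, 2001).

**Proposition 1.** *Let $0<\sigma_-\le\sigma\le\sigma_+$, with $\sigma_\pm$ constant.*

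*(i) The minimiser $h$ is unique and satisfies $\sigma_-\le h\le\sigma_+$. The function $P=|x|^2/2+\varepsilon h$ is convex, and $\varepsilon|\nabla h|\le C$. Moreover $\sigma=Y_\#h$, $\nabla\psi\circ Y=\nabla h$ almost everywhere, and for every density $\sigma'$,*
$$\mathcal E(\sigma)=\int\psi\sigma-\frac12\int h^2,\qquad \mathcal E(\sigma')\ge\mathcal E(\sigma)+\int\psi\,(\sigma'-\sigma). \tag{2.5}$$

*(ii) There is a global weak solution starting from $\sigma$. Every weak solution preserves the bounds $\sigma_\pm$, the integral $\int\sigma^2$ and the energy $\mathcal E$.*

*Proof.* (i) The optimality conditions (Santambrogio, 2015, Chapter 7) give $h=\max(p,0)$, where $-p$ is a suitably normalised Kantorovich potential for the cost $|x-y|^2/2\varepsilon$. Its conjugate $\psi$ satisfies $\psi\le p$ everywhere, and $\psi(y)\ge p(x)$ on the support of the optimal plan. So the plan maps each set $\{p>\ell\}$ into itself, which gives
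$$\int_{p>\ell}h\le\int_{p>\ell}\sigma,\qquad \int_{p\le\ell}h\ge\int_{p\le\ell}\sigma .$$
Taking $\ell=\sigma_+$, and then $0<\ell<\sigma_-$, shows that $h=p\in[\sigma_-,\sigma_+]$. The other claims follow from Brenier's theorem and Kantorovich duality.

(ii) The map $\sigma\mapsto\nabla\psi$ is continuous from the weak topology to $L^2$. Indeed, the pairs $(h,\psi)$ are bounded and equi-Lipschitz, any limit is identified by uniqueness of the minimiser, and the bound $\nabla^2\psi\le1/\varepsilon$ gives convergence of gradients. The same bound shows that the divergence free field $\nabla^\perp\psi$ is bounded in $BV$.

By Ambrosio (2004), bounded solutions of the transport equation for such a field are carried by a measure preserving flow. This gives the first two conservation laws. Existence follows by freezing the velocity over small time steps and passing to the limit. Finally, (2.5) gives
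$$\mathcal E(\sigma_{t'})-\mathcal E(\sigma_t)\ge\int_t^{t'}\!\!\int\sigma_\tau\nabla\psi_t\cdot\nabla^\perp(\psi_\tau-\psi_t)\,d\tau=o(|t'-t|),$$
locally uniformly. Exchanging $t$ and $t'$ shows that $\mathcal E$ is constant. ∎

Conversely, by duality, a smooth positive $h$ with $P$ convex is the minimiser for $Y_\#h$. Let $\bar h$ be slow and positive, with associated $\bar Y$, $\bar\psi$ and $\bar\sigma=\bar Y_\#\bar h$. By Taylor's formula, $\bar\sigma$ and $(\bar\psi-\bar\sigma)/\varepsilon$ are slow, and
$$\bar h=\bar\sigma+\varepsilon\operatorname{div}(\bar\sigma\nabla\bar\sigma)+O(\varepsilon^2),\qquad \bar\psi=\bar\sigma+\varepsilon\Pi(\bar\sigma)+O(\varepsilon^2). \tag{2.6}$$

### 2.3 Stability of slow flows

**Proposition 2.** *Let $\bar h$ be slow and positive, and set $\varrho=\partial_t\bar\sigma+\nabla^\perp\bar\psi\cdot\nabla\bar\sigma$. Every weak solution with $\sigma(0)=\bar\sigma(0)$ satisfies*
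$$\|h(t)-\bar h(t)\|_{H^1}\le C\int_0^t\|\varrho\|_{H^1}\,d\tau,\qquad t\le T_\varepsilon .$$

*Proof.* Write $\delta h=h-\bar h$, and likewise $\delta\sigma$ and $\delta\psi$. For a large constant $L$, define
$$\mathcal G=\tfrac12\|\delta\sigma\|^2-\Big(\mathcal E(\sigma)-\mathcal E(\bar\sigma)-\int\bar\psi\,\delta\sigma\Big),\qquad \Lambda=\frac{\mathcal G}{\varepsilon}+\frac L2\|\delta\sigma\|^2 .$$

*Coercivity.* Consider the duality gap
$$G=\delta h-\delta\psi\circ\bar Y=h+\tfrac\varepsilon2|\nabla\bar h|^2-\psi\circ\bar Y .$$
We have $G\ge0$ by the definition of $\psi$, and $G\le h$ because $\psi\ge\sigma_-$. From (2.5),
$$\mathcal G=\tfrac12\|\delta\sigma-\delta\psi\|^2+\tfrac12\|\delta h\|^2-\tfrac12\|\delta\psi\|^2+\int\bar hG .$$
Since $\det\nabla\bar Y=1+O(\varepsilon)$, we have $\|\delta\psi\|^2\le\|\delta h-G\|^2+C\varepsilon\|\delta\psi\|^2$. Therefore
$$\begin{aligned}\mathcal G&\ge\tfrac12\|\delta\sigma-\delta\psi\|^2+\int G\,(h-G/2)-C\varepsilon\|\delta\psi\|^2\\&\ge\tfrac14\|\delta\sigma-\delta\psi\|^2+\frac{\sigma_-}2\int G-C\varepsilon\|\delta\sigma\|^2 .\end{aligned} \tag{2.7}$$

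To bound $G$ from below we use Minty's parametrisation, as in Carlier (2023). Put
$$X(x)=(I+\partial P)^{-1}(x+\bar Y(x)),\qquad y=x+\bar Y(x)-X\in\partial P(X).$$
The subgradient inequalities for $P$ and its Legendre transform $P^*$ give
$$\varepsilon G(x)=P(x)+P^*(\bar Y(x))-x\cdot\bar Y(x)\ge(y-\bar Y(x))\cdot(x-X)=|x-X|^2 .$$
If $h$ is differentiable at $X$, then $\varepsilon|\nabla\delta h(X)|=|y-\bar Y(X)|\le3|x-X|$. The map $X$ is a $3$-Lipschitz surjection of the torus, so the area formula yields $\varepsilon\|\nabla\delta h\|^2\le81\int G$. Also $\|\delta h\|^2\le C(\|\delta\psi\|^2+\int G)$. Together with (2.7), this shows that for $L$ large,
$$\Lambda\ge c\|\delta h\|_{H^1}^2 . \tag{2.8}$$

*Evolution.* Let $\chi=(\bar\psi-\bar\sigma)/\varepsilon-L\bar\sigma$, which is slow, and set
$$\mathcal J(h)=\int\sigma\,(\partial_t\chi+\nabla^\perp\psi\cdot\nabla\chi).$$
By Proposition 1(ii), $\Lambda$ is the sum of a constant, of $\int\chi\sigma$, and of a function of $\bar\sigma$ whose time derivative is $-\int\bar\sigma\,\partial_t\chi=-\mathcal J(\bar h)$. Hence $\Lambda'=\mathcal J(h)-\mathcal J(\bar h)$.

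Using $\sigma=Y_\#h$ and $\int h\nabla^\perp h\cdot\nabla\chi=0$, we can write $\mathcal J(h)=\varepsilon\int h\,j(x,\nabla h)$, where
$$\varepsilon j(x,p)=\partial_t\chi(x+\varepsilon p)+\big(\nabla\chi(x+\varepsilon p)-\nabla\chi(x)\big)\cdot p^\perp .$$
Now $\partial_pj$ is bounded at $p=\nabla\bar h$, and $\partial_p^2j$ is bounded for $\varepsilon|p|\le C$. Thus
$$|\mathcal J(h)-\mathcal J(\bar h)-\mathcal J'(\bar h)\delta h|\le C\varepsilon\|\delta h\|_{H^1}^2 . \tag{2.9}$$

It remains to estimate the linear term. A smooth variation $\eta$ of $\bar h$ induces variations $\dot\psi$ and $\dot\sigma$ given by
$$\dot\psi\circ\bar Y=\eta,\qquad \int\dot\sigma\,\phi=\int\eta\,\phi(\bar Y)+\varepsilon\bar h\,\nabla\eta\cdot\nabla\phi(\bar Y). \tag{2.10}$$
Since $\nabla\bar Y$ is symmetric, the pairing $\int\dot\sigma_1\dot\psi_2$ of two variations is symmetric. In particular $\int\dot\sigma\,\partial_t\bar\psi=\int\dot\psi\,\partial_t\bar\sigma$. An integration by parts then gives
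$$\mathcal J'(\bar h)\eta=\int\dot\sigma(\partial_t\chi+\nabla^\perp\bar\psi\cdot\nabla\chi)+\bar\sigma\nabla^\perp\dot\psi\cdot\nabla\chi=\int\Big(\frac{\dot\psi-\dot\sigma}{\varepsilon}-L\dot\sigma\Big)\varrho .$$
By (2.10) this is at most $C\|\eta\|_{H^1}\|\varrho\|_{H^1}$, and the bound extends to $\eta=\delta h$ by density. With (2.8) and (2.9) we obtain
$$\Lambda'\le C\varepsilon\Lambda+C\|\varrho\|_{H^1}\Lambda^{1/2}.$$
As $\Lambda(0)=0$ and $\varepsilon t\le s_*$, Gronwall's lemma concludes the proof. ∎

**Theorem 3 (Frontal geostrophic limit).** *Let $H$ be a smooth positive solution of (2.3) on $[0,s_*]$. Every weak SWSG solution with initial depth $H(0)$ satisfies*
$$\|h(t)-H(\varepsilon t)\|_{H^1}\le C\varepsilon^2t,\qquad 0\le t\le s_*/\varepsilon.$$

*Proof.* For $\bar h(t)=H(\varepsilon t)$, (2.6) gives $\varrho=O(\varepsilon^2)$. Apply Proposition 2. ∎

## 3 Entropic approximations and debiasing

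### 3.1 The regularised problems

Fix $\nu>0$ and let $K=e^{\nu\varepsilon\Delta/2}$. This is convolution with the periodised Gibbs kernel for the cost $|x-y|^2/2$ and the entropic parameter $\nu\varepsilon$. With the potentials divided by $\varepsilon$, the optimality conditions of Benamou et al. (2025, Section 3) take the form
$$a\,Kb=h,\qquad b\,Ka=\sigma,\qquad a=\alpha e^{-h/\nu},\qquad b=\beta e^{\psi/\nu}, \tag{3.1}$$
where $a,b,\alpha,\beta$ are positive and
$$\begin{aligned}&\alpha=1,\quad\beta=\sigma&&\text{(plain)},\\&\alpha K\alpha=h,\quad\beta K\beta=\sigma&&\text{(debiased)}.\end{aligned} \tag{3.2}$$
In both cases the problem minimised by $h$ is strictly convex; for the Sinkhorn divergence, see Feydy et al. (2019). So $\sigma$ determines at most one pair $h[\sigma],\psi[\sigma]$. The two entropic flows are given by (2.4) with $\psi=\psi[\sigma]$.

### 3.2 Expansion and linearisation

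Put $\lambda=\sqrt\varepsilon$. Let $\Psi^m$ be the class of semiclassical operators $q(s,x,\lambda D)$ whose symbols satisfy $|\partial_{s,x}^i\partial_\xi^jq|\le C_{ij}\langle\xi\rangle^{m-|j|}$ uniformly in $\varepsilon$. We use the standard calculus (Zworski, 2012), in particular the following facts.

- Operators in $\Psi^0$ are uniformly bounded on each $H^m$.
- Elliptic operators in $\Psi^m$ have inverses in $\Psi^{-m}$.
- Commutators with $\partial_s$ and with slow vector fields preserve $\Psi^m$.

We call an operator in $\Psi^0$ *even* if its symbol is $q_0+\lambda q_1+\varepsilon q_2$, with all $q_j$ of order zero, $q_0$ even in $\xi$ and $q_1$ odd. We call $q_0$ its principal symbol. By the composition formula, evenness is preserved by products, elliptic inverses and the above commutators.

Let $\Gamma=\lambda\nabla\langle\lambda D\rangle^{-1}$. If $B$ is even and $q_0$ vanishes at $\xi=0$, then Taylor's formula in $\xi$ gives
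$$B=\sum_{i,j}\Gamma_i^*B_{ij}\Gamma_j+\lambda\sum_jB_j\Gamma_j+\varepsilon B_0,\qquad B_{ij},B_j,B_0\in\Psi^0. \tag{3.3}$$
In particular $|\langle B\vartheta,\vartheta\rangle|\le C(\|\Gamma\vartheta\|^2+\varepsilon\|\vartheta\|^2)$.

**Proposition 4.** *Let $\bar\sigma$ be slow and positive. Set $\nu'=\nu$ in the plain case and $\nu'=0$ in the debiased case.*

*(i) The functions $h[\bar\sigma]$ and $\psi[\bar\sigma]$ have asymptotic expansions to all orders in $\varepsilon$, whose coefficients are smooth functions of $\bar\sigma$ and its derivatives. They begin with*
$$\begin{aligned}h[\bar\sigma]&=\bar\sigma+\varepsilon\operatorname{div}(\bar\sigma\nabla\bar\sigma)+\tfrac12\nu'\varepsilon\Delta\bar\sigma+O(\varepsilon^2),\\ \psi[\bar\sigma]&=\bar\sigma+\varepsilon\,\Pi(\bar\sigma+\nu')+O(\varepsilon^2).\end{aligned}$$

*(ii) On a ball $\|\sigma-\bar\sigma\|\le c\varepsilon^{3/2}$, $h[\sigma]$ and $\psi[\sigma]$ extend to $C^2$ maps from $L^2$ to $H^3$, with first and second derivatives $\prec1$.*

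*(iii) The operator $A=I-\psi'[\bar\sigma]$ is symmetric and even, and its principal symbol vanishes at $\xi=0$. Moreover $\langle A\vartheta,\vartheta\rangle\ge c\|\Gamma\vartheta\|^2-C\varepsilon\|\vartheta\|^2$.*

*Proof.* In the debiased case, take the unknown $Z=(\log Ka,\log Kb,\log K\alpha,\log K\beta)$. Then $h=\nu(Z_2-Z_3)$ and $\psi=\nu(Z_4-Z_1)$, and the system becomes
$$Z=\Phi(Z,\sigma):=\big(\log K(he^{-Z_2}),\ \log K(\sigma e^{-Z_1}),\ \log K(he^{-Z_3}),\ \log K(\sigma e^{-Z_4})\big).$$
In the plain case we keep the first two components, with $he^{h/\nu}=e^{Z_2}$ and $\psi=-\nu Z_1$. If $K$ is replaced by the identity, there is an explicit solution $Z^0$ with $h=\psi=\bar\sigma$. Thus $\Phi(Z^0,\bar\sigma)=Z^0+O(\varepsilon)$.

The linearisation at $Z^0$ is an even operator. With $k=e^{-\nu|\xi|^2/2}$, its principal part is
$$\begin{aligned}\dot Z_1&=k(\dot h/\bar\sigma-\dot Z_2),&\dot Z_2&=k(\dot\sigma/\bar\sigma-\dot Z_1),\\ \dot Z_3&=k(\dot h/\bar\sigma-\dot Z_3),&\dot Z_4&=k(\dot\sigma/\bar\sigma-\dot Z_4).\end{aligned}$$
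Elimination gives
$$\begin{aligned}\big(\nu+\bar\sigma(1-k^2)\big)\dot h&=\nu k\dot\sigma,&\dot\psi&=k\dot h&&\text{(plain)},\\ \big(\nu k+\bar\sigma(1-k^2)\big)\dot h&=\nu k\dot\sigma,&\dot\psi&=\dot h&&\text{(debiased)}.\end{aligned} \tag{3.4}$$
For every $k\in[0,1]$, $\dot\sigma=0$ forces $\dot h=0$ and then $\dot Z=0$. So $I-\partial_Z\Phi$ is elliptic, and uniformly invertible on each $H^m$.

The implicit function theorem in $H^m$, $m\ge3$, now applies with uniform constants and gives a solution $Z=Z^0+O(\varepsilon)$. Differentiating the equation in $s$ shows that $Z$ is slow. Replacing $K$ by its Taylor series, we can also solve order by order in $\varepsilon$, because the linearised system is invertible at $k=1$. Uniform invertibility shows that this series is asymptotic to $Z$.

For the first order terms, use $K=1+\frac12\nu\varepsilon\Delta+O(\varepsilon^2)$ and
$$h-\bar\sigma=aKb-bKa=\tfrac12\nu\varepsilon\operatorname{div}\big(\bar\sigma\nabla\log(b/a)\big)+O(\varepsilon^2).$$
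To leading order, $\log(b/a)$ is $2\bar\sigma/\nu+\log\bar\sigma$ in the plain case and $2\bar\sigma/\nu$ in the debiased case. This gives the formula for $h$. In the plain case,
$$\psi=-\nu\log Ke^{-h/\nu}=h+\tfrac\varepsilon2\big(\nu\Delta\bar\sigma-|\nabla\bar\sigma|^2\big)+O(\varepsilon^2).$$
In the debiased case, $ab\,Ka\,Kb=h\bar\sigma=\alpha\beta\,K\alpha\,K\beta$, and $\alpha=\beta=\sqrt{\bar\sigma}$ to leading order. So, up to $O(\varepsilon^2)$,
$$\psi-h=\nu\log\frac{ab}{\alpha\beta}=\frac{\nu^2\varepsilon}4\Big(\frac{\Delta\alpha}\alpha+\frac{\Delta\beta}\beta-\frac{\Delta a}a-\frac{\Delta b}b\Big)=-\frac\varepsilon2|\nabla\bar\sigma|^2 .$$
This proves (i).

The density $\sigma$ enters $\Phi$ only under $K$, and $\|K\|_{L^2\to H^3}\le C\varepsilon^{-3/2}$. The implicit function theorem with the parameter $\varepsilon^{-3/2}(\sigma-\bar\sigma)\in L^2$ therefore gives (ii).

For (iii), the debiased system says that $(h,a,b,\alpha,\beta)$ is a critical point of
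$$\int\tfrac12h^2+\nu\Big(h\log\frac a\alpha+\sigma\log\frac b\beta-aKb+\tfrac12\alpha K\alpha+\tfrac12\beta K\beta\Big).$$
In the plain case, set $\alpha=1$ and $\beta=\sigma$, and replace the last two terms by $\sigma$. In both cases $\psi$ is the derivative of the critical value with respect to $\sigma$. So $\psi'$ is a Hessian and is symmetric. It is even by the calculus above. By (3.4), the principal symbol of $A$ is $|\xi|^2\langle\xi\rangle^{-2}$ times a symbol of order zero with a positive lower bound. The last claim follows from (3.3) and Gårding's inequality. ∎

### 3.3 Stability of slow entropic flows

**Proposition 5.** *The following holds for either entropic flow if $N$ exceeds an absolute constant. Let $\bar\sigma$ be slow and positive, and suppose that $\varrho=\partial_t\bar\sigma+\nabla^\perp\psi[\bar\sigma]\cdot\nabla\bar\sigma=O(\varepsilon^N)$. Then there is a unique smooth solution on $[0,T_\varepsilon]$ with $\sigma(0)=\bar\sigma(0)$, and $\|h[\sigma]-h[\bar\sigma]\|_{H^3}\le\varepsilon^3$.*

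*Proof.* For fixed $\varepsilon$, on the ball of Proposition 4(ii), the velocity is a Lipschitz function of $\sigma\in L^2$ with values in every $C^m$, because $K$ is smoothing. Picard iteration gives a unique smooth solution for as long as it stays in the ball.

Let $X_\phi=\nabla^\perp\phi\cdot\nabla$, a skew operator. Write $\vartheta=\sigma-\bar\sigma$, $\bar\psi=\psi[\bar\sigma]$ and $\delta\psi=\psi[\sigma]-\bar\psi$. Then
$$\partial_t\vartheta+X_{\bar\sigma}A\vartheta+X_{\bar\psi-\bar\sigma}\vartheta=f:=X_{\bar\sigma}\big(\delta\psi-\psi'[\bar\sigma]\vartheta\big)-X_{\delta\psi}\vartheta-\varrho .$$
Set $\Lambda=\langle(A/\varepsilon+L)\vartheta,\vartheta\rangle$. For $L$ large, $\varepsilon\Lambda\ge c(\|\Gamma\vartheta\|^2+\varepsilon\|\vartheta\|^2)$. With $\chi=(\bar\psi-\bar\sigma)/\varepsilon-L\bar\sigma$, skewness gives
$$\Lambda'=\big\langle(\partial_sA+[X_\chi,A])\vartheta,\vartheta\big\rangle+2\big\langle(A/\varepsilon+L)\vartheta,f\big\rangle .$$

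The operator in the first term is even and its principal symbol vanishes at $\xi=0$. By (3.3), that term is at most $C\varepsilon\Lambda$. In the second term we use $\langle\vartheta,X_{\delta\psi}\vartheta\rangle=0$ and
$$|\langle\psi'[\bar\sigma]\vartheta,X_{\delta\psi}\vartheta\rangle|=|\langle X_{\delta\psi}\psi'[\bar\sigma]\vartheta,\vartheta\rangle|\prec\|\vartheta\|^3 .$$
The rest of $f$ has norm $\prec\|\vartheta\|^2+\varepsilon^N$. Hence, for an absolute $j$,
$$\Lambda'\le C\varepsilon\Lambda+C\varepsilon^{-j}\big(\Lambda^{3/2}+\varepsilon^N\Lambda^{1/2}\big).$$
For $N$ large, a continuity argument gives $\|\vartheta\|\prec\varepsilon^N$ on $[0,T_\varepsilon]$. We conclude by Proposition 4(ii). ∎

## 4 Stability of slow shallow water flows

Throughout this section $(\bar h,\bar u)$ is slow, $\bar h$ is positive, and (2.1) holds up to $O(\varepsilon^N)$, with $N\ge2$. In particular $\bar u=\nabla^\perp\bar h+O(\varepsilon)$. We write $(\nabla u)v=v\cdot\nabla u$.

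### 4.1 The linearised equations

In this subsection we drop the bars. We set $a=1+\varepsilon\operatorname{curl}u$ and $\sigma=h/a$, so that $\sigma$ is now the reciprocal of the SW potential vorticity. Both $D_t\sigma$ and $\partial_ta+\operatorname{div}(au)$ are $O(\varepsilon^N)$. The linearised operator acts on $U=(\eta,v)$ by
$$\mathcal LU=\big(\operatorname{div}(hv+\eta u),\ u\cdot\nabla v+v\cdot\nabla u+(v^\perp+\nabla\eta)/\varepsilon\big).$$
Define
$$\omega=\operatorname{curl}v,\qquad\theta=\Theta U:=\eta-\varepsilon\sigma\omega,\qquad\|U\|_*^2=\|\eta\|^2+\|v\|^2+\|\theta\|^2 .$$
If $\partial_tU+\mathcal LU=F$, then taking the curl of the second component gives
$$D_t\theta=-\theta\operatorname{div}u-a\,v\cdot\nabla\sigma-(\eta-\theta)D_t\log\sigma+\Theta F. \tag{4.1}$$

**Proposition 6.** *There is a time dependent quadratic form $\mathcal N$ with the following properties.*

*(i) $c\|U\|_*^2\le\mathcal N(U)\prec\|U\|_*^2$.*

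*(ii) For an absolute $j$, every smooth solution of $\partial_tU+\mathcal LU=F$ satisfies*
$$\frac d{dt}\mathcal N(U)\le C\varepsilon\,\mathcal N(U)+C\varepsilon^{-j}\Big(\|F\|\,\|U\|_*+\Big|\int\frac{\theta\,\Theta F}a\Big|\Big).$$

*Proof. Step 1: an almost conserved form.* Let $B=h+\varepsilon|u|^2/2$ and $\chi=(B-\sigma)/\varepsilon-L\sigma$, which is slow. The second variations of the Casimir $\frac12\int h^2/a$ and of the energy are
$$\mathcal C=\frac12\int\frac{\theta^2}a,\qquad\mathcal H=\frac12\int\eta^2+2\varepsilon\eta\,u\cdot v+\varepsilon h|v|^2 .$$
Set
$$\mathcal Q=(\varepsilon^{-1}+L)\,\mathcal C+\mathcal Q_0,\qquad\mathcal Q_0=-\varepsilon^{-1}\mathcal H-\varepsilon\int\eta\,v^\perp\cdot\nabla\chi .$$
We use the same letters for the associated bilinear forms, and claim that
$$\frac d{dt}\mathcal Q(U)=2\mathcal Q(F,U)+O(\varepsilon)\|U\|_*^2 . \tag{4.2}$$

It suffices to take $F=0$. By (4.1),
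$$\mathcal C'=-\int\theta\,v\cdot\nabla\sigma+O(\varepsilon^2)\|U\|_*^2 .$$
Next, write the velocity equation as
$$\varepsilon\partial_tv+av^\perp+\varepsilon\omega u^\perp+\nabla(\eta+\varepsilon u\cdot v)=0.$$
Test it with $hv+\eta u$, and test the first equation with $\eta+\varepsilon u\cdot v$. Since $au^\perp=-\nabla B+O(\varepsilon^2)$, we get
$$\mathcal H'=\int\theta\,a\,u^\perp\cdot v+O(\varepsilon^2)\|U\|_*^2=-\int\theta\,v\cdot\nabla B+O(\varepsilon^2)\|U\|_*^2 .$$
Finally, $\varepsilon(D_tv)^\perp=v-\nabla^\perp\eta-\varepsilon(v\cdot\nabla u)^\perp$ and $\int\eta\nabla^\perp\eta\cdot\nabla\chi=0$. Hence
$$\varepsilon\frac d{dt}\int\eta\,v^\perp\cdot\nabla\chi=\int\big(\eta v-\varepsilon h(\operatorname{div}v)v^\perp\big)\cdot\nabla\chi+O(\varepsilon)\|U\|_*^2 .$$
Combining the three identities and using $\|(h-\sigma)\omega\|\le C\|U\|_*$, we find
$$\frac d{dt}\mathcal Q(U)=\varepsilon\int h\,\big(v\operatorname{div}v+\omega v^\perp\big)^\perp\cdot\nabla\chi+O(\varepsilon)\|U\|_*^2 .$$
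Now $v\operatorname{div}v+\omega v^\perp=\operatorname{div}(v\otimes v)-\frac12\nabla|v|^2$. An integration by parts proves (4.2).

*Step 2: vortical perturbations.* Given a vector valued $T\in\Psi^{-1}$, define $M=(M^\eta,M^v)$ and $\Sigma$ by
$$\begin{gathered}M^\eta=(1-\varepsilon\sigma\Delta)^{-1}(1+\varepsilon\sigma\operatorname{curl}T),\qquad M^v=\nabla^\perp M^\eta+T,\\ \Sigma=-\operatorname{div}u-a\nabla\sigma\cdot M^v-(D_t\log\sigma)(M^\eta-1).\end{gathered}$$
Then $\Theta M=I$, $M^\eta\in\Psi^{-2}$, $\lambda M^v\in\Psi^{-1}$ and $\lambda\Sigma\in\Psi^0$. Define the defect $E$ by
$$(\partial_t+\mathcal L)M=M(D_t-\Sigma)+E. \tag{4.3}$$
By (4.1), $\Theta E=0$, that is, $E^\eta=\varepsilon\sigma\operatorname{curl}E^v$. Direct substitution gives
$$\varepsilon E^v=(T-\mathcal T(T))^\perp,\qquad\mathcal T(T):=\varepsilon\big([D_t,M^v]+M^v\Sigma+(\nabla u)M^v\big)^\perp\in\Psi^{-1}.$$

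If $T$ changes by an element of $\lambda^n\Psi^{-1}$, then $M^\eta$, $\lambda M^v$ and $\lambda\Sigma$ change by elements of $\lambda^{n+1}\Psi^{-1}$. So does $\mathcal T(T)$. We take $T$ to be the sixth iterate of $\mathcal T$ starting from $0$. Then $E^v\in\varepsilon^2\Psi^{-1}$, and
$$\|E\vartheta\|_*\le C\varepsilon^2\|\vartheta\|. \tag{4.4}$$

*Step 3: signs.* If $\Theta W=0$, the definition of $\mathcal Q$ gives $\mathcal Q(W)\le-c\|W\|_*^2$.

Now let $V=(\eta,v)=M\vartheta$. Then $\|\eta\|+\|v-\nabla^\perp\eta\|\le C\|\vartheta\|$, and
$$\frac1{2\varepsilon}\int(\vartheta^2-\eta^2)\ge-\int\sigma\eta\omega=\int v\cdot\nabla^\perp(\sigma\eta)\ge\int\sigma|v|^2-C\|\vartheta\|\|v\| .$$
Therefore, with $C$ independent of $L$ as long as $\varepsilon L\le1$,
$$\mathcal Q(V)\ge\int(\sigma-h/2)|v|^2-C\|\vartheta\|\|v\|+(L/4-C)\|\vartheta\|^2 .$$
We fix $L$ so that $\mathcal Q(V)\ge c\|V\|_*^2$.

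*Step 4: the form $\mathcal N$.* Given $U$, let $V=M\vartheta$ be its $\mathcal Q$-orthogonal projection on $M(L^2)$, which exists by Step 3. Define
$$\mathcal N(U)=\mathcal Q(V)-\mathcal Q(U-V)=\mathcal Q(U)-2\mathcal Q(U-V).$$
Put $V_1=M(\theta-\vartheta)$ and $W=U-M\theta$, so that $U=V+V_1+W$ and $\Theta W=0$. Orthogonality gives
$$\mathcal N(U)=\mathcal Q(V)+\mathcal Q(V_1)-\mathcal Q(W)\ge c\big(\|U\|_*^2+\|V\|_*^2\big).$$
Also $c\|V\|_*^2\le\mathcal Q(V)=\mathcal Q(U,V)\le C\varepsilon^{-1}\|U\|_*\|V\|_*$. This proves (i).

For smooth $U$, the function $\vartheta$ is $C^1$ in time with values in $L^2$. It also belongs to $H^1$. Indeed, $M$ has order $-1$ and $\mathcal Q_0$ is bounded on $L^2$, so orthogonality gives $|\int(\theta-\vartheta)\phi/a|\le C_\varepsilon\|\phi\|_{H^{-1}}$ for all $\phi$. We may thus apply (4.2) both to $U$ and to $U-V$.

By (4.3), the forcing of $U-V$ is $F-M(D_t-\Sigma)\vartheta-E\vartheta$. The middle term is $\mathcal Q$-orthogonal to $U-V$. The last term contributes at most $C\varepsilon\mathcal N(U)$, by (4.4). For the first,
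$$\mathcal Q(F,U-V)=\mathcal Q_0(F-M\Theta F,\,U-V),\qquad\|M\Theta F\|\prec\|F\| .$$
Together with the definition of $\mathcal Q(F,U)$, this gives (ii). ∎

### 4.2 The nonlinear problem

High Sobolev norms of a perturbation can grow exponentially, because potential vorticity is stretched at hyperbolic points. We therefore estimate only norms that control the Lipschitz norm up to a logarithm.

**Proposition 7.** *If $N$ exceeds an absolute constant, then any smooth data within $\varepsilon^N$ of $(\bar h,\bar u)(0)$ in $H^3$ give a smooth solution of (2.1) on $[0,T_\varepsilon]$, and*
$$\|(h-\bar h,u-\bar u)\|_{W^{1,\infty}}\le\varepsilon^3 .$$

*Proof.* Let $U=(\eta,v)=(h-\bar h,u-\bar u)$. From now on $D_t$ refers to the exact velocity, while $a$, $\sigma$ and $\Theta$ still refer to the slow flow. We work on an interval on which
$$\|U\|_{W^{1,\infty}}\le\varepsilon^\mu, \tag{4.5}$$
and choose first $\mu\ge3$ and then $N$ large. By the continuation criterion for symmetric hyperbolic systems (Majda, 1984), it suffices to improve (4.5) by a factor $\frac12$.

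*Step 1: energy and vorticity.* We have $\partial_tU+\mathcal LU=F$, with
$$\begin{aligned}F&=-\big(\operatorname{div}(\eta v),\,v\cdot\nabla v\big)+O(\varepsilon^{N-1}),\\ \Theta F&=-\operatorname{div}(\theta v)-(\eta-\theta)\,v\cdot\nabla\log\sigma+O(\varepsilon^N).\end{aligned}$$
After an integration by parts, the forcing terms in Proposition 6(ii) are $\prec\varepsilon^\mu\|U\|_*^2+\varepsilon^N\|U\|_*$. For $\mu$ large, Gronwall's lemma gives $\|U\|_*\prec\varepsilon^N$. Interpolation with (4.5) then gives $\|U\|_{L^\infty}\prec\varepsilon^{N/2}$.

The potential vorticity $q=(1+\varepsilon\operatorname{curl}u)/h$ satisfies $D_t(q-\bar q)=-v\cdot\nabla\bar q+O(\varepsilon^N)$. Since $\varepsilon\omega=hq-\bar h\bar q$, we obtain
$$\|U\|_*\prec\varepsilon^N,\qquad\|\omega\|_{L^\infty}\prec\varepsilon^{N/2}. \tag{4.6}$$

*Step 2: an equation for gravity waves.* Our aim is to bound
$$\mathcal Y=\|\eta\|_{H^2}+\|\operatorname{div}v\|_{H^1}.$$
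Put $\rho=\log h$, $c=(h/\varepsilon)^{1/2}$, $r=\operatorname{div}u$, and
$$g=-\nabla r-(\nabla u)^T\nabla\rho,\qquad p=-c^2(\Delta\rho+|\nabla\rho|^2)+\varepsilon^{-1}\operatorname{curl}u-\partial_iu_j\,\partial_ju_i .$$
By (2.1), $g=D_t\nabla\rho$ and $p=D_tr$. Let $\ell$ stand for fixed polynomials in $\nabla u$, $\nabla\rho$, $c^2$ and $1/\varepsilon$. From $[D_t,\partial_i]=-\partial_iu_j\partial_j$, $D_tc=-rc/2$ and $D_t\nabla u=-c^2\nabla^2\rho+\ell$, we compute
$$\begin{aligned}D_tg+\nabla p&=-2(\nabla u)^Tg+c^2\nabla^2\rho\,\nabla\rho+\ell,\\ D_tp+c^2\operatorname{div}g&=3c^2\,\nabla u:\nabla^2\rho-2c^2\nabla\rho\cdot g-rp+\ell .\end{aligned} \tag{4.7}$$
The same expressions formed from $(\bar h,\bar u)$ satisfy (4.7) with errors $\prec\varepsilon^N$. Denote the differences by $\delta g$, $\delta p$ and $\delta\rho$.

We write $\equiv$ for equality up to *negligible* terms, meaning those with $L^2$ norm
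$$\prec\Xi:=\varepsilon^\mu\mathcal Y+\|U\|_{H^1}+\varepsilon^N .$$
We now use classical pseudodifferential operators $\operatorname{Op}(\cdot)$, with no semiclassical scaling. Their symbols are built from the slow flow and have seminorms $\prec1$. Two kinds of terms are negligible.

- Operators of order $-1$ applied to $\delta g$ or $\delta p$ give negligible terms, since $\|\delta g\|_{H^{-1}}+\|\delta p\|_{H^{-1}}\prec\Xi$.
- So do the commutators of order zero operators with $v\cdot\nabla$ or $(c-\bar c)|D|$, and the commutator $[|D|,c-\bar c]$. This follows from (4.5) and Calderón's estimate $\|[B,f]\|_{L^2\to L^2}\le C_B\|f\|_{W^{1,\infty}}$ for $B$ of order one (Taylor, 1991, Section 3.6).

Let $R=\nabla|D|^{-1}$ and $\alpha=R^*\delta g$. Then $\operatorname{div}\delta g=-|D|\alpha$. Also $\delta g\equiv R\alpha$, because $\delta g\equiv-\nabla\operatorname{div}v$. Put
$$n=\xi/|\xi|,\qquad S=n\cdot(\nabla\bar u)n,\qquad d=n\cdot\nabla\bar c .$$
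Then $\nabla^2\delta\rho\equiv-\operatorname{Op}(n\otimes n/\bar c^2)\,\delta p$. Moreover $[\bar u\cdot\nabla,R^*]R$ has order $-1$, because $|n|=1$. So (4.7) gives
$$\begin{aligned}D_t\alpha+|D|\delta p&\equiv\operatorname{Op}(-2S)\alpha+\operatorname{Op}(2id/\bar c)\delta p,\\ D_t\delta p-c^2|D|\alpha&\equiv\operatorname{Op}(-3S-\bar r)\delta p+\operatorname{Op}(-4i\bar cd)\alpha .\end{aligned}$$
Since $c^2|D|\alpha\equiv\big(c|D|+\operatorname{Op}(id)\big)(c\alpha)$, the function $z=\delta p+ic\alpha$ solves
$$(D_t+ic|D|)z\equiv\operatorname{Op}(b)z+\operatorname{Op}(b_1)z^*,\qquad b=-\tfrac52(S+d)-\tfrac34\bar r . \tag{4.8}$$
Here $z^*$ is the complex conjugate and $b_1=\frac12(d-S)-\frac14\bar r$.

*Step 3: wave action.* The coefficient $b$ is not small, but its effect can be removed by a weight. Let $\Omega=\bar u\cdot\xi+\bar c|\xi|$ be the wave frequency, and set
$$m=\bar h\,\Big(\frac{\Omega}{\bar c|\xi|}\Big)^{5/2},\qquad w=\operatorname{Op}(m)\Big(z+\operatorname{Op}\Big(\frac{ib_1}{2\bar c|\xi|}\Big)z^*\Big).$$
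The symbol $m$ is elliptic of order zero, since $\bar u/\bar c=O(\lambda)$. The order $-1$ correction cancels the $z^*$ term in (4.8), because the equation for $z^*$ contains $-ic|D|$ in place of $ic|D|$.

With $\{\Omega,\cdot\}=\partial_\xi\Omega\cdot\partial_x-\partial_x\Omega\cdot\partial_\xi$, we have
$$\{\Omega,\log\bar c\}=d+\bar u\cdot\nabla\log\bar c,\qquad\{\Omega,\log(\bar c|\xi|)\}=\bar u\cdot\nabla\log\bar c-S .$$
Hence $\{\Omega,\log m\}=2d+\frac52S-\frac12\bar u\cdot\nabla\log\bar c$. The symbols $\bar r$, $\bar u\cdot\nabla\log\bar c$ and $\partial_t\log m$ are $O(\varepsilon)$ in every seminorm. It follows that
$$(D_t+ic|D|)w\equiv\operatorname{Op}\big(b+\partial_t\log m+\{\Omega,\log m\}\big)w=\operatorname{Op}\big(-d/2+O(\varepsilon)\big)w .$$
The symmetric part of $i\bar c|D|$ also has principal symbol $-d/2$. These two contributions cancel in the $L^2$ estimate, which leaves
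$$\frac d{dt}\|w\|\le C\varepsilon\|w\|+C\varepsilon^{-j}\,\Xi .$$

By ellipticity, $\mathcal Y\prec\|w\|+\Xi$ and $\|w\|\prec\mathcal Y+\Xi$. By interpolation and (4.6),
$$\|U\|_{H^1}\le\varepsilon^\mu\mathcal Y+C\varepsilon^{-\mu}\|U\|+C\|\omega\|\prec\varepsilon^\mu\mathcal Y+\varepsilon^{N-\mu}.$$
For $\mu$ large, we deduce that $\Xi\prec\varepsilon^\mu\|w\|+\varepsilon^{N-\mu}$. Gronwall's lemma then gives
$$\mathcal Y\prec\varepsilon^{N-\mu}. \tag{4.9}$$

*Step 4: the Lipschitz norm.* The system (2.1) is symmetric hyperbolic in $(2c,u)$, with a skew Coriolis term. By (4.5), $\|\nabla(c,u)\|_{L^\infty}\le C\varepsilon^{-1/2}$. The usual energy estimate therefore gives $\|U\|_{H^3}\le\exp(\varepsilon^{-2})$.

In two dimensions, Bernstein's inequality bounds the $k$-th dyadic block of $\nabla U$ in $L^\infty$ both by $C(\mathcal Y+\|\omega\|_{L^\infty})$ and by $C2^{-k}\|U\|_{H^3}$. We use the first bound for $k\le\varepsilon^{-3}$ and the second for larger $k$. By (4.6) and (4.9),
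$$\|U\|_{W^{1,\infty}}\prec\varepsilon^{N/2}+\varepsilon^{N-\mu}.$$
For $N$ large this improves (4.5). ∎

## 5 Accuracy over long times

We can now compare the four flows. Define
$$\mathcal R(H)=\operatorname{div}\big(H\,(\nabla^\perp H\cdot\nabla)^2\,\nabla^\perp H\big).$$

**Theorem 8 (Long time accuracy).** *There is an absolute constant $N$ with the following property. Let $h_0\in C^\infty(\mathbb T^2)$ be positive, and let $\delta\in(0,1)$ and $\nu>0$. There are constants $\varepsilon_0,C>0$ and a velocity $u_0^\varepsilon=\nabla^\perp h_0+O(\varepsilon)$, polynomial in $\varepsilon$, such that the statements below hold for*
$$0<\varepsilon\le\varepsilon_0,\qquad0\le t\le\varepsilon^{-1+\delta}.$$

*(i) Any smooth data within $\varepsilon^N$ of $(h_0,u_0^\varepsilon)$ in $H^3$ give a smooth solution $(h,u)$ of the SW equations on this time interval. It satisfies $\|(h,u)\|_{W^{1,\infty}}\le C$, $\|u-\nabla^\perp h\|_{L^\infty}\le C\varepsilon$, and*
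$$\|h-h_0-\varepsilon t\,\mathcal F(h_0)\|_{H^1}\le C\varepsilon^2(1+t)^2 .$$

*(ii) Let $\sigma_0=(\mathrm{Id}+\varepsilon\nabla h_0)_\#h_0$. The depth of every weak SWSG solution starting from $\sigma_0$ satisfies*
$$\|h-h^{\rm SG}-\varepsilon^2t\,\mathcal R(h_0)\|_{H^1}\le C\varepsilon^3(1+t)^2 .$$

*(iii) The depth of the debiased entropic flow starting from $\sigma_0$ satisfies*
$$\|h-h^{\rm deb}\|_{H^1}\le C\varepsilon^2(1+t).$$

*(iv) The depth of the plain entropic flow starting from $\sigma_0$ satisfies*
$$\big\|h^{\rm ent}-h-\nu\varepsilon\big(\tfrac12\Delta h_0+t\,\nabla^\perp h_0\cdot\nabla\Delta h_0\big)\big\|_{H^1}\le C\varepsilon^2(1+t)^2 .$$

*Proof.* We solve each model as a formal power series in $(\varepsilon,s)$ with smooth coefficients, truncate, and apply the stability results.

*Formal solutions.* Let $w=u$ for (2.1) and $w=\nabla^\perp h$ for (2.2). With initial depth $h_0$, both systems can be written as
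$$\mathcal A=\varepsilon\partial_sw+u\cdot\nabla w,\qquad h=h_0-\int_0^s\operatorname{div}(h\mathcal A^\perp)\,ds,\qquad u=\nabla^\perp h+\varepsilon\mathcal A^\perp . \tag{5.1}$$
The terms of total degree $n$ in $h$, and then in $u$, are determined by terms of lower degree. So (5.1) has a unique formal solution. By Proposition 4(i), the same is true of the entropic equations
$$\partial_s\sigma=\nabla^\perp\sigma\cdot\nabla\frac{\psi[\sigma]-\sigma}\varepsilon,\qquad\sigma(0)=\sigma_0 .$$

*Truncation.* Truncate each series at total degree $n$, where $n\delta\ge N$. In the entropic cases, retain $\sigma_0$ exactly as the initial value. On $0\le s\le\varepsilon^\delta$ the truncations are slow, their depths and densities are positive, and their residuals are $O((\varepsilon+s)^n)=O(\varepsilon^N)$. For SWSG, residuals $f_1$ in the mass equation and $f_2$ in the momentum equation give
$$\varrho=\bar Y_\#f_1+\operatorname{div}\bar Y_\#(\bar hf_2^\perp)=O(\varepsilon^N).$$
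Let $u_0^\varepsilon$ be the truncated SW velocity at $s=0$. By Propositions 2, 4(i), 5 and 7, each of the four depths is within $C\varepsilon^3$ of its truncated series in $H^1$. Proposition 7 also gives the existence statement and the pointwise bounds in (i).

*Comparison of coefficients.* Note that $\varepsilon+s=\varepsilon(1+t)$. The SW and SWSG series for the depth both equal $h_0$ at $s=0$. At $\varepsilon=0$, both reduce to the formal solution of (2.3). This proves the last estimate in (i), and shows that the difference of the two series is divisible by $\varepsilon s$.

Put $u_g=\nabla^\perp h_0$. At $s=0$ both velocities equal $u_g+\varepsilon(u_g\cdot\nabla u_g)^\perp+O(\varepsilon^2)$. Hence, at $s=0$,
$$\mathcal A^{\rm SW}-\mathcal A^{\rm SG}=\varepsilon\big((u_g\cdot\nabla)^2u_g\big)^\perp+O(\varepsilon^2).$$
By (5.1), the coefficient of $\varepsilon s$ in the difference of depths is $\mathcal R(h_0)$. This proves (ii).

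By Proposition 4(i) and (2.6), the entropic depths equal $h_0+\frac12\nu'\varepsilon\Delta h_0+O(\varepsilon^2)$ at $s=0$. At $\varepsilon=0$ they reduce to the formal solution of
$$\partial_sH=\mathcal F(H+\nu')=\mathcal F(H)+\nu'\,\nabla^\perp H\cdot\nabla\Delta H . \tag{5.2}$$
When $\nu'=0$, every term of the difference with the SW series is thus divisible by $\varepsilon s$ or by $\varepsilon^2$, which gives (iii). When $\nu'=\nu$, comparing the terms of degree one gives (iv). ∎

**Remark 1.** The leading terms in (i), (ii) and (iv) are nonzero for an open dense set of $h_0$. They are polynomial in $h_0$, so one example suffices. Take $h_0=c+\phi$ with $\phi=\cos x_1+\cos2x_2$ and $c$ a large constant. The coefficients of $c$ in $\mathcal F(h_0)$ and $\mathcal R(h_0)$ are $\nabla^\perp\phi\cdot\nabla\Delta\phi$ and $-3\nabla^\perp\phi\cdot\nabla\det\nabla^2\phi$, and neither vanishes identically. For $t\gg1$, the error of SWSG relative to the change of depth is therefore generically of exactly the order of the Rossby number.

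**Remark 2.** Equation (5.2) explains the role of debiasing. The plain flow reproduces the slow dynamics of a layer of depth $H+\nu$, so at fixed $\nu$ its relative error does not tend to zero with the Rossby number. The debiased flow has the correct limit for every fixed $\nu$, even when the entropic blur exceeds the deformation radius.

**Remark 3.** The stability results hold up to times of order $1/\varepsilon$. The loss $\varepsilon^\delta$ in Theorem 8, which limits the total change of depth to $O(\varepsilon^\delta)$, comes only from the construction of slow flows for arbitrary $h_0$. We do not expect (2.3) to be well posed in Sobolev spaces, since its small amplitude version is not (Chae et al., 2023). Theorem 8 requires a high order of initial balance. It does not cover walls, dry regions, or the discretisation of the entropic flows in space and time.
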